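# The Approximability of the Generalized Traveling Salesman Problem with Convex Clusters in the Plane

Claude

*Autonomous unpublished manuscript*

We study the planar Euclidean Generalized Traveling Salesman Problem in which each of the $m$ clusters is a convex polygon, with no restriction on sizes or overlaps. The problem is also known as the TSP with convex neighborhoods, and its best published approximation ratio is $O(\log m)$. We give a deterministic polynomial-time algorithm with ratio $O((\log m)^{1/3}(\log\log m)^{2/3})$. We prove that the exponent $1/3$ is optimal unless *NP* has quasi-polynomial-time algorithms, and that no constant ratio is possible unless *P* = *NP*. For line segments, and for convex polygons with a bounded number of vertices, we obtain ratio $O(\log\log m)$.

---

The *Generalized Traveling Salesman Problem* (GTSP) asks for a shortest cycle meeting each of $m$ given clusters. Fischetti, Salazar González and Toth (1997) solved it by branch-and-cut on instances whose clusters are geographical regions, and compared experimentally the difficulty of different clusterings. Both of their procedures for generating regions produce convex cells. This suggests a worst-case question: how much easier does GTSP become when every cluster fills a convex region?

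For arbitrary clusters and metric costs, ratio $O(\log^2 m)$ follows from the group Steiner tree algorithm of Belgi and Nutov (2026). Clusters that are planar regions were introduced by Arkin and Hassin (1994). Mata and Mitchell (1995) obtained ratio $O(\log m)$ for connected regions. To our knowledge this is still the best published ratio for convex ones; see Antoniadis et al. (2020) for a review. Constant ratios are known for connected regions of comparable diameter (Dumitrescu and Mitchell 2003), for disjoint connected regions (Mitchell 2010), and for arbitrary disks (Dumitrescu and Tóth 2015). On the negative side, the problem is *APX*-hard for segments (Elbassioni et al. 2009). Ratio $2-\varepsilon$ is *NP*-hard for connected regions that need not be convex (Safra and Schwartz 2006).

Dumitrescu and Tóth (2015) asked whether planar convex bodies admit a constant ratio. Their footnote to this question reports that Mitchell had proposed such an algorithm; we have not seen that proposal. Here we show that, for convex polygons with arbitrary overlaps, the answer is negative unless *P* = *NP*. We also show that the best ratio is $(\log m)^{1/3\pm o(1)}$, unless *NP* has quasi-polynomial-time algorithms.

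The exponent comes from balancing three costs, governed by two small angles $\tau\le\theta$. With $O(1/\theta)$ times the optimal length we meet the regions that turn by much more than $\theta$ while following a short base network. With $O(\tau\log m)$ times the optimal length we meet those that approach this network five times while turning by at most $\tau$. Every other region behaves like a polygon with $O(1/\theta+\theta/\tau)$ vertices, and LP rounding loses little more than this number.

Section 1 defines the problem and Section 2 states the results. Section 3 contains the geometric constructions, which are used in the algorithm of Section 4. The hard instances are built in Section 5.

## 1. BASIC MODEL

An instance of *Convex GTSP* consists of $m$ closed convex polygons in the plane, called *regions*, given by their rational vertices. Points and segments are allowed. A *tour* is a closed curve meeting every region, and OPT is the minimum length of a tour. We assume $m\ge16$.

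A *network* is a connected finite union of segments. Traversing twice a network that meets every region gives a tour, so our algorithm only has to find a short network. A *wall* is a vertical segment in the coordinate frame under consideration.

All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

The usual GTSP has finite, pairwise disjoint clusters. We call a planar Euclidean instance of it *convexly clustered* if every point in the convex hull of a cluster lies within distance $v^*/m$ of a node of that cluster, where $v^*$ is the optimal value. The hulls may overlap.

## 2. APPROXIMABILITY RESULTS

**Theorem 2.1.** *Convex GTSP has a deterministic polynomial-time algorithm with ratio $O((\log m)^{1/3}(\log\log m)^{2/3})$. If every region has at most $\nu$ vertices, it also has one with ratio $O(\nu\log\log m)$.*

**Theorem 2.2.** *No polynomial-time algorithm for Convex GTSP has*

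(i) *a constant ratio, unless P = NP;*

(ii) *ratio $O((\log m)^{1/3-\varepsilon})$ for a fixed $\varepsilon>0$, unless $NP\subseteq \mathrm{DTIME}(2^{(\log n)^{O(1)}})$;*

(iii) *ratio $O((\log m)^{1/3}/(\log\log m)^4)$, unless $NP\subseteq\mathrm{DTIME}(2^{n^{o(1)}})$.*

Thickening the regions by $\eta$ changes OPT by at most $2m\eta$, so Theorem 2.2 also holds for polygons with nonempty interior.

**Corollary 2.1.** *The first ratio of Theorem 2.1 and all of Theorem 2.2 hold for convexly clustered instances of GTSP.*

## 3. NETWORKS AND WALLS

### 3.1. The Base Network

Find by linear programming a smallest axis-parallel square $Q$ meeting all regions. If $Q$ is a point we are done. Otherwise, scale so that its side $M$ is a power of two with $m\le M<2m$, and put $L:=\log_2 M$. Every tour has diameter at least $M$. Every region not contained in $Q$ meets $\partial Q$.

For each region $R\subseteq Q$, take a disk of radius $\lceil\operatorname{diam}R\rceil+1$ centered in $R$. Dumitrescu and Tóth (2015, Theorem 1) give a deterministic polynomial-time constant-ratio algorithm for touring arbitrary disks. Let $\Gamma_0$ consist of its tour, $\partial Q$, and a segment joining them. Then $\Gamma_0$ has length $O(\mathrm{OPT})$, and

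$$\operatorname{dist}(R,\Gamma_0)\le \operatorname{diam}R+2\quad\text{for every region }R. \tag{3.1}$$

We use two coordinate frames: the given one and its rotation by $\arccos(4/5)$. Every direction has absolute slope in $[1/3,3]$ in at least one of them. A face of a network is *monotone* if every vertical line meets it in an interval, possibly empty, or if every horizontal line does. The next lemma is the histogram partition of Levcopoulos (1987).

**Lemma 3.1.** *For each frame $j=1,2$, one can compute a network $\Gamma_j$ of unit grid edges, of length $O(\mathrm{OPT})$, that contains the boundary of every grid cell meeting $\Gamma_0$ and has only monotone bounded faces.*

**Proof.** The boundaries of these cells form a network $\Gamma$ of length $O(\mathrm{OPT})$. In each bounded face choose a boundary edge as the *base*. From each unit edge of the base, sweep a perpendicular column of cells until it reaches $\Gamma$. Add the boundary of the swept set. Since $\Gamma$ is connected, the faces inside the swept set are monotone.

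Split the added segments at vertices of $\Gamma$. Each is a cross-cut of a simply connected face, so it cuts off a subface of its own. Repeat in that subface with the segment as base. Each side of an edge of $\Gamma$ ends at most one column, so the added length is at most twice the length of $\Gamma$. ∎

Consider a bounded face, exchanging the axes if necessary so that vertical lines meet it in intervals. At each integer abscissa in its range, the ends of this interval define two integer-valued functions, the *floor* and the *ceiling*.

The *staircase* of a function $f:\{0,\dots,X\}\to\mathbb Z$ is the path of unit edges that goes from each $(x,f(x))$ one step right and then vertically to $(x+1,f(x+1))$. Let $V(f)$ be its length. The staircases of all floors and ceilings have total length $O(\mathrm{OPT})$.

### 3.2. Walls Against Turning

The next construction adapts the stopping-time arguments of Jones (1990) and David and Semmes (1991). Let $\theta_0$ be a sufficiently small constant.

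**Lemma 3.2.** *Given $f$ and $0<\theta\le\theta_0$, one can compute walls of total length $O(V(f)/\theta)$, each meeting the staircase, with the following property. Let $z_i=(x_i,y_i)$ be points with integer abscissae $0\le x_1<\dots<x_n\le X$ such that*

$$1<|y_i-f(x_i)|\le\theta|x_i-x_j|\quad\text{for all }j\ne i.$$

*If all segments $z_iz_j$ avoid the walls and have absolute slope at most 3, then their slopes differ by $O(\theta)$.*

**Proof.** Fix a unit vector $v$. For a subpath $I$, let $\ell(I)$ be the inner product of its chord with $v$, and put

$$e(I):=\max\{|q-p|-\langle q-p,v\rangle : p\preceq q\text{ vertices of }I\},\qquad w(I):=\theta\ell(I)+e(I)/\theta .$$

Here $\preceq$ is the order along the path. The quantity $e$ is monotone under inclusion and subadditive under concatenation. If $\ell(I)>0$ and $p\preceq c\preceq q$ are vertices of $I$, then:

(a) $|q-p|\le\ell+2e$, since the path never backtracks by more than $e/2$ along $v$. Hence $\theta|q-p|\le w$.

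(b) The component of $q-p$ orthogonal to $v$ has length at most $\sqrt{2e|q-p|}\le w$.

(c) We have $|p-c|+|c-q|\le|p-q|+2e$. Hence $c$ is within $\sqrt{e|p-q|+e^2}\le w$ of the segment $pq$.

Apply the following procedure to the whole staircase.

**procedure** SPLIT($T$);
**begin**

1. let $v$ be the direction of the chord of $T$, and let $T$ be the only piece;
2. **while** a piece $I$ has $e(I)\le\theta^2\ell(I)$ and $\ell(I)\ge3$ **do** cut it at a vertex into two pieces, each with $\ell\ge\ell(I)/3$;
3. call a piece *bent* if $e(I)>\theta^2\ell(I)$, and *short* otherwise;
4. cut each bent piece into at most three *children*, at a pair of vertices attaining $e(I)$;
5. **for each** piece $I$ **do** center a wall of length $Cw(I)$ at each of its ends and cut vertices;
6. apply SPLIT to every child

**end.**

Here $C$ is a large constant. Step 2 is possible because the edges have unit length. Children are proper subpaths of $T$, so there are polynomially many calls.

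Short pieces have $w\le2\theta\ell$ and are edge-disjoint over the whole recursion. Bent pieces have $w\le2e/\theta$. Replacing the chord of $T$ by the chords of its short pieces and children lengthens the inscribed polygon by at least the sum of $e(I)$ over its bent pieces. These sums therefore total at most $V(f)$, which proves the length bound.

Now let $n\ge2$ and $p_i:=(x_i,f(x_i))$. Take a minimal processed path $T$ containing all $p_i$, and assign each $p_i$ to a piece of $T$ containing it. By (a), (c) and the slope bound:

(∗) If $p_i\preceq c\preceq p_j$ lie in a union $U$ of consecutive pieces, then $z_iz_j$ crosses the vertical line through $c$ within distance $7w(U)$ of $c$.

Suppose all $p_i$ are assigned to one piece. It is bent, because a short piece has diameter less than $4<1/\theta$. By minimality, a cut vertex lies between $p_1$ and $p_n$. Then (∗) shows that $z_1z_n$ meets a wall, a contradiction.

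Thus Step 2 was executed. Consequently $e\le3\theta^2\ell$ and $\theta\ell\le w\le4\theta\ell$ hold for every union of consecutive pieces.

Let $p_i,p_j$ be assigned to different pieces $I,I'$, and let $U$ be the union of the pieces from $I$ to $I'$. If $\ell(I)\ge\ell(U)/4$, then by (∗) the segment $z_iz_j$ meets the wall at the end of $I$ facing $I'$. The same applies to $I'$. Hence the pieces strictly between them account for at least half of $\ell(U)$, and $|\langle p_j-p_i,v\rangle|\ge\ell(U)/3$. By (a) and (b), the segment $z_iz_j$ makes an angle $O(\theta)$ with $v$.

Finally, suppose $p_i$ shares its piece $I$ with another of the points. Then $|z_i-p_i|\le w(I)$ by (a). Choose $p_j$ assigned to a different piece, and let $c$ be the end of $I$ facing it. By (b) and the angle bound, $c$ is within $O(w(I))$ of the line $z_iz_j$. For large $C$ the segment $z_iz_j$ meets the wall at $c$, a contradiction. So the points lie in distinct pieces, and the angle bound holds for all pairs. ∎

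### 3.3. Walls Against Flat Stretches

**Lemma 3.3.** *Given $f$ and $0<\tau\le1$, one can compute walls of total length $O(\tau X\log(X+2))$, each meeting the staircase, with the following property. Let $0\le x_1<\dots<x_5\le X$ be integers. Let $g$ be a continuous piecewise linear function on $[x_1,x_5]$ whose slopes differ by at most $\tau$. Suppose $g>f+1$ at the integers of this interval, and*

$$g(x_i)-f(x_i)\le\tau|x_i-x_j|\quad\text{for all }j\ne i.$$

*Then the graph of $g$ meets a wall.*

**Proof.** Consider each power of two $D$ with $1\le D\le X$, and each nonempty set $I=\{jD,\dots,(j+1)D-1\}\cap[0,X]$. For each integer $x\ge0$ with $D\le jD-x\le4D$, let $L_x$ be the line of least slope through $(x,f(x))$ that lies on or above $f$ on $I$. For an integer $1\le a\le D$, call $(x,a)$ *admissible* if

$$f(y)\le L_x(y)+8\tau a\quad\text{for all integers }y\in[0,X]\text{ with }|y-x|\le a .$$

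Scan the admissible pairs by decreasing $a$. Select a pair if $[x-a,x]$ is disjoint from the intervals already selected for $I$, and erect a wall of height $25\tau a$ on $(x,f(x))$. The selected values $a$ sum to at most $4D$, so each $D$ contributes length $O(\tau X)$. Repeat the construction with left and right exchanged.

By this symmetry we may assume $d:=x_3-x_2\le x_4-x_3$. The hypotheses give $d\ge2$. Choose $D$ with $d/4<D\le d/2$, and choose $I\ni x_3$. Then $I\subseteq[x_2+d/2,\,x_4]$, and $L_{x_2}$ is defined.

Subtract a common affine function from $f$ and $g$ so that $g(x_2)=g(x_3)=0$. Then $|g'|\le\tau$. With $a_0:=\min\{x_2-x_1,D\}$ we have $-4\tau a_0\le f(x_2)\le0$. Also $f(x_2),f(x_3)\ge-\tau d$ and $f\le g$ on $I$, so the slope of $L_{x_2}$ lies in $[-\tau,3\tau]$. For $|y-x_2|\le a_0$ it follows that $f(y)\le\tau a_0$ and $L_{x_2}(y)\ge-7\tau a_0$. Thus $(x_2,a_0)$ is admissible.

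Some selected pair $(x,a)$ therefore has $a\ge a_0$ and $x_2-a_0\le x\le x_2+a$. In particular $x\in[x_1,x_3]$. The function $G:=g-L_x$ satisfies

$$G(x_2)\le12\tau a,\qquad G(x_3)\le\tau d,\qquad G(y^*)\ge0,$$

where $y^*\in I$ is a point at which $L_x$ touches $f$. The slopes of $G$ differ by at most $\tau$.

If $x\ge x_2$, interpolation between $x_2$ and $x_3$ gives $G(x)\le14\tau a$. If $x<x_2$, the mean slope of $G$ on $[x_2,y^*]$ is at least $-12\tau a/D\ge-12\tau$. All its slopes are then at least $-13\tau$, and $G(x)\le25\tau a$. In both cases $0<g(x)-f(x)\le25\tau a$, so the graph meets the wall at $x$. ∎

### 3.4. The Remaining Regions

Fix $\tau\le\theta\le\theta_0$, with $\tau$ a power of two. Form a network $\Gamma^*$ from:

- $\Gamma_0$, $\Gamma_1$ and $\Gamma_2$;
- the staircases of all floors and ceilings, with the walls of Lemmas 3.2 and 3.3 (turned upside down for ceilings);
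- a segment of length $O(1)$ to each region within distance 4 of $\Gamma_0\cup\Gamma_1\cup\Gamma_2$.

Since $m\le\mathrm{OPT}$ and every $X$ is polynomial in $m$,

$$\operatorname{length}(\Gamma^*)=O(1/\theta+\tau L)\,\mathrm{OPT}. \tag{3.2}$$

A region *remains* if it is disjoint from $\Gamma^*$.

**Lemma 3.4.** *The boundary of a remaining region with at most $\nu$ vertices is a union of at most*

$$r=O(1/\theta+\min\{\nu,\theta/\tau\})$$

*arcs with the following property. The ends of each arc can be named $a,b$ so that every point $z$ of the arc has a $\lambda\in[0,1]$ with*

$$|z-((1-\lambda)a+\lambda b)|+\tau\lambda|b-a|\le80\operatorname{dist}(z,\Gamma_0). \tag{3.3}$$

**Proof.** Split the boundary into $O(1)$ parts, each monotone in both coordinates of some frame $j$ and with absolute slopes in $[1/3,3]$ there. Fix a part. It lies in a monotone face of $\Gamma_j$. In the axes of that face it is the graph of a convex or concave function $g$ with $|g'|\le3$.

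For a subinterval $J$ of the domain, let $\operatorname{turn}(J)$ be the difference between the extreme slopes of $g$ in the interior of $J$. Put $\rho(J):=\max\{\tau,\operatorname{turn}(J)\}$, and let $t_J(x)$ be the distance from $x$ to the nearer end of $J$. Call $J$ *pinched* if some interior integer $x$, its *witness*, satisfies $|g(x)-f(x)|\le\rho(J)t_J(x)$, where $f$ is the floor or the ceiling.

Partition the domain into as few unpinched intervals of turn at most $\theta$ as possible. Such a partition exists: cut at all integers and vertices. Group consecutive intervals into disjoint pairs. The union of a pair is pinched or has turn greater than $\theta$, and the latter happens at most $6/\theta$ times.

Let $J_1,\dots,J_n$, from left to right, be the unions of turn at most $\theta$ that are pinched by the floor. Let $x_i$ be their witnesses. The chords between the points $(x_i,g(x_i))$ lie in the region, so Lemma 3.2 applies. By convexity or concavity, $\operatorname{turn}[x_2,x_{n-1}]=O(\theta)$.

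By Lemma 3.3, the interval spanned by five consecutive $J_i$ has turn greater than $\tau$. In particular, it has a vertex of the region in its interior. Hence $n=O(\min\{\nu,\theta/\tau\})$. The ceiling is symmetric. This bounds the size of the partition as required.

Now let $J$ belong to the partition. Take $z=(x,g(x))$ with $x\in J$, and write $t=t_J(x)$ and $\rho=\rho(J)$. Let $q$ be a grid vertex of $\Gamma_j$ nearest to $z$, at distance $\delta$. Then $\delta\le2\operatorname{dist}(z,\Gamma_0)$.

If $\delta<t/2$, the abscissa $x'$ of $q$ is an interior integer of $J$ with $t_J(x')\ge t/2$. As $q$ is outside the open face, the floor or ceiling is within $4\delta$ of $g(x')$. Since $J$ is unpinched, $4\delta>\rho t/2$. In either case $\operatorname{dist}(z,\Gamma_0)\ge\rho t/16$.

Take as arcs the graphs over the two halves of each $J$, with $b$ above the midpoint. Choose $\lambda$ so that the chord point has abscissa $x$. The left side of (3.3) is at most $\rho t+4\tau t\le5\rho t$. ∎

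## 4. THE APPROXIMATION ALGORITHM

### 4.1. Lower Bound Computation

We pass to a hitting set problem on a quadtree, following Dumitrescu and Tóth (2015), who build on Mitchell (2010).

Write $s(W)$ for the side of a square $W$. Among the maximal dyadic subsquares $W$ of $Q$ with $\operatorname{dist}(W,\Gamma_0)\ge s(W)$, let $\mathcal W$ consist of those with $s(W)\ge1$. Maximality gives

$$s(W)\le\operatorname{dist}(z,\Gamma_0)\le5s(W)\quad\text{for }z\in W\in\mathcal W. \tag{4.1}$$

These squares cover all remaining regions. There are $O(\mathrm{OPT}/s)$ of each side $s$, so

$$\sum_{W\in\mathcal W}s(W)=O(L\cdot\mathrm{OPT}). \tag{4.2}$$

If $W$ meets a remaining region $R$, then $s(W)\le3\operatorname{diam}R$. This follows from (3.1), (4.1) and $\operatorname{dist}(R,\Gamma_0)>4$.

Consider the linear program

$$\min\Big\{\sum_W s(W)y_W:\ \sum_{W\cap R\ne\emptyset}y_W\ge1\text{ for every remaining }R,\ \ y\ge0\Big\}. \tag{4.3}$$

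**Lemma 4.1.** *The value of* (4.3) *is $O(\mathrm{OPT})$.*

**Proof.** Set $y_W=1$ for each square met by an optimal tour. For each such $W$, take a disk of radius $s(W)/2$ centered at a tour point in $W$. It contains tour length at least $s(W)/2$. By (4.1), its points have distance between $s(W)/2$ and $6s(W)$ from $\Gamma_0$. Hence every point belongs to $O(1)$ of the disks. ∎

### 4.2. Upper Bound Computation

Let $\kappa$ be a large integer constant, and let $\kappa W$ be the concentric enlargement of $W$. To *buy* $W$ is to add a grid of spacing $s(W)/8$ on $\kappa W$ and join it to $\Gamma_0$. This costs $O(s(W))$. The grid meets every region that meets $\kappa W$ and has diameter at least $s(W)/3$.

A *pattern* $\pi$ consists of:

- an *anchor* $A\in\mathcal W$;
- a dyadic square $A'$ of side $\tau s(A)$ meeting $A$;
- a power of two $\ell\in[s(A),2M]$, and a dyadic square $B'$ of side $\tau\ell$ within distance $\ell$ of $A$;
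- a power of two $d\in[1,M]$.

Each anchor has $O(L^2/\tau^4)$ patterns. Define

$$\mathcal W(\pi):=\{W\in\mathcal W: s(W)\le d,\ \ (1-\lambda)A'+\lambda B'\subseteq\kappa W\text{ for some }\lambda\in[0,1]\}.$$

Let $y$ be optimal for (4.3), and let $r$ be the bound of Lemma 3.4. Call $\pi$ *heavy* if $\sum_{W\in\mathcal W(\pi)}y_W\ge1/r$.

**Lemma 4.2.** *Every remaining region $R$ has a heavy pattern $\pi$ such that buying its anchor, or any member of $\mathcal W(\pi)$, meets $R$.*

**Proof.** Associate a pattern with each arc of Lemma 3.4. Choose $A,A'\ni a$ and $B'\ni b$, where $\ell$ is the least power of two not below $\max\{s(A),|b-a|\}$. Let $d$ be the largest side of a member of $\mathcal W$ meeting $R$. By convexity, every square $(1-\lambda)A'+\lambda B'$ meets $R$. So each of these patterns has the stated buying property.

Let $W$ meet $R$, and put $s=s(W)$. A shortest segment from a point of $W\cap R$ to $\Gamma_0$ contains a point $z\in\partial R$. This point is within $5s$ of both $W$ and $\Gamma_0$.

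Apply (3.3) to an arc containing $z$. The chord point is within $O(s)$ of $W$, and $\tau\lambda|b-a|=O(s)$. Moreover,

$$s(A)\le\operatorname{dist}(a,\Gamma_0)\le\lambda|b-a|+O(s).$$

The square $(1-\lambda)A'+\lambda B'$ contains the chord point, and its side is at most $\tau(s(A)+2\lambda|b-a|)=O(s)$. For large $\kappa$ it lies in $\kappa W$.

Thus the sets $\mathcal W(\pi)$ of these at most $r$ patterns contain all squares meeting $R$. One of the patterns is heavy. ∎

**procedure** CONVEX_TOUR;
**input:** the regions and the parameters $\theta,\tau$;
**output:** a tour;
**begin**

1. construct $\Gamma^*$ and solve (4.3);
2. set $\mu:=r\ln(L^3/\tau^4)$, and buy each $W$ independently with probability $\min\{1,\mu y_W\}$;
3. **for each** heavy pattern $\pi$ with no member of $\mathcal W(\pi)$ bought at Step 2 **do** buy its anchor;
4. traverse the resulting network twice

**end.**

**Proof of Theorem 2.1.** The output is a tour by Lemma 4.2. Step 2 has expected cost $O(\mu\,\mathrm{OPT})$ by Lemma 4.1. A heavy pattern is missed with probability at most $e^{-\mu/r}=\tau^4/L^3$. By (4.2), Step 3 has expected cost $O(\mathrm{OPT})$, even if an anchor is paid for once per pattern.

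These expectations are explicit sums of polynomially many products, so the method of conditional expectations makes the algorithm deterministic. Together with (3.2), the ratio is

$$O\big(\tau L+(1/\theta+\min\{\nu,\theta/\tau\})\log(L/\tau)\big).$$

For the first claim take $\theta=\Theta((\log L/L)^{1/3})$ and $\tau=\Theta(\theta^2)$. For the second take $\theta=\theta_0$ and $\tau=\Theta(1/L)$. ∎

## 5. HARD INSTANCES

Notation in this section is independent of Sections 3 and 4. As in Safra and Schwartz (2006), detours from a base curve encode a vertex cover of a hypergraph. Our curve has many scales and stays short because slight bends cost only quadratically. The same effect underlies the on-line lower bound of Alon and Azar (1993). Each of our polygons takes its vertices from many scales, selected by the records of a random walk.

### 5.1. A Covering Problem

For a hypergraph on $N$ vertices, let $\gamma$ be the minimum size of a vertex cover divided by $N$.

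We use two published polynomial-time reductions from satisfiability instances of size $n$ to systems of $q$-ary constraints over an alphabet $\Sigma$. In both, a satisfiable input gives a satisfiable system. An unsatisfiable input gives a system in which no assignment satisfies more than a fraction $\delta$ of the constraints.

(P1) For every fixed $\delta\le1/2$, one can take $q=2$ and $|\Sigma|=\delta^{-O(1)}$ (Arora et al. 1998, Raz 1998).

(P2) One can take $q=(\log\log n)^{O(1)}$, $|\Sigma|\le n^{O(1)}$ and $\delta=n^{-\Omega(1)}$ (Dinur et al. 2015, Theorem 1.4).

We may assume that each constraint is satisfiable by itself. The next lemma is in the spirit of Feige (1998) and Dinur et al. (2005).

**Lemma 5.1.** *Let $k$ be a prime with $2k^q\delta<1$. From such a system with $J$ constraints one can construct, in time $N^{O(r)}$, a hypergraph with $N\le qJk^2|\Sigma|$ vertices and nonempty edges of size at most $r:=qk\lceil\log_2|\Sigma|\rceil$. It has $\gamma\le1/k$ for satisfiable inputs and $\gamma>1/(64q)$ for unsatisfiable ones.*

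**Proof.** Embed $\Sigma$ in $\mathbb F_k^d$ with $k^d\le k|\Sigma|$. The vertices are the triples $(o,a,s)$, where $o$ is one of the $qJ$ occurrences of variables, $a\in\mathbb F_k^d$ and $s\in\mathbb F_k$. A value $x$ of the variable at $o$ *selects* the vertices $(o,a,\langle a,x\rangle)$.

A set of at most $r$ vertices is an edge if, for some constraint, every satisfying assignment of its variables selects a vertex of the set. An assignment satisfying the whole system selects a cover of size $N/k$.

Suppose $U$ is a cover of size at most $N/(64q)$. Call an occurrence *light* if $U$ contains at most $1/32$ of its vertices. At least half of the constraints have only light occurrences.

For each variable with a light occurrence, fix one such occurrence $o$, and put $A_a:=\{s:(o,a,s)\in U\}$. At least half of all $a$ have $|A_a|\le k/16$. Start with the list $\Sigma$, and repeat the following while the list has more than $k$ values.

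Let $p_a$ be the distribution of $\langle a,x\rangle$ for uniform $x$ in the list. The average over $a$ of $\sum_sp_a(s)^2$ is less than $2/k$. So some $a$ has both $|A_a|\le k/16$ and $\sum_sp_a(s)^2\le4/k$. By Cauchy–Schwarz, $p_a(A_a)\le1/2$. Set aside the vertices $(o,a,s)$ with $s\notin A_a$, and delete from the list the values selecting them.

In the end at most $r/q$ vertices are set aside for the variable, none of them in $U$. Every value outside its final list selects one of them.

A constraint with only light occurrences must be satisfiable from the lists. Otherwise, the vertices set aside for its variables would form an edge missed by $U$. Random values from the lists therefore satisfy an expected fraction at least $1/(2k^q)>\delta$ of the constraints. So the input is satisfiable. ∎

### 5.2. The Construction

**Theorem 5.1.** *Let $k,r\ge2$ be integers. Given a hypergraph on $N$ vertices with nonempty edges of size at most $r$, one can construct a Convex GTSP instance with*

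$$\Omega(k\gamma/\log r)\le\mathrm{OPT}\le4+k\gamma .$$

*Its size and the construction time are $\exp(O(k^2r\log(krN)))$.*

Let $C_1,C_2$ be large integer constants, fixed below. Let $b$ be the least even integer not below $C_1\sqrt r$, and put

$$H:=k^2b^2,\qquad \beta:=\frac1{C_2kb},\qquad \alpha:=\frac\beta b,\qquad K:=\frac{16b^2N}\beta,$$

$$w_l:=K^{1-l},\qquad h_l:=\frac{\beta w_l}{b^2N}.$$

Note that $w_{l+1}\le h_l$ and $\beta H/b=k/C_2$.

*The profile.* Define a convex piecewise linear function $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$. It has slope $-15$ on $[0,1/16]$. The rest is divided into $3b$ equal *facets*, and the $j$th has slope $\frac12+\frac{j-1/2}{3b}$. The middle $b$ facets, which fill $[6/16,11/16]$, are the *windows*. We have $-15/16\le\varphi\le0$.

*The curve.* The *blocks of layer $l$* are the consecutive intervals of length $w_l$ in $[0,1]$. Put $f_0:=0$. For $l=1,\dots,H$, the function $f_{l-1}$ is affine on each block of layer $l$, since $16b$ divides $K$. Call the block *live* if $|f'_{l-1}|\le1$ there. On a live block with left end $a$, put

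$$f_l(x):=f_{l-1}(x)+\beta w_l\,\varphi((x-a)/w_l).$$

On other blocks put $f_l:=f_{l-1}$. The function $f:=f_H$, extended by zero, is 2-Lipschitz, and $0\le f_l-f\le2\beta w_{l+1}$. The *height* of a point $z=(z_1,z_2)$ is $u(z):=z_2-f(z_1)$.

*The portals.* In each window of each live block of layer $l$, divide the middle half into $N$ equal parts. Above their midpoints place $N$ *portals* on the graph of $f_l+h_l$, labeled by the vertices of the hypergraph. Their heights lie in $[h_l,2h_l]$.

*The regions.* Choose a block $B$ of layer $H$ and an edge. For each vertex of the edge, choose a portal with that label in some live block containing $B$. The convex hull of the chosen portals is a region, and we include all such choices. We also include the points $(0,0)$ and $(1,0)$. There are at most $2+K^H(N+1)^r(Hb)^r$ regions, which gives the size bound.

For the upper bound on OPT, follow the graph of $f$ and return along the axis. Make a vertical detour to every portal whose label lies in a minimum cover. This meets all regions. The length is at most $\sqrt5+1+4H\beta\gamma/b\le4+k\gamma$.

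### 5.3. Record Layers

Put $n:=b^2$. Choose $x_0\in[0,1]$ and $l_0\in\{n,\dots,H\}$ uniformly and independently. The layers $l$ with $l_0-n<l\le l_0$ are *active*.

Let $B_l$ be the block of layer $l$ containing $x_0$, and let $e_l$ be its right end. Let $\xi_l$ be the slope of $\varphi$ at the relative position of $x_0$ in $B_l$. The $\xi_l$ are independent and identically distributed, with mean 0 and variance between 14 and 17. Define

$$s_l:=\beta\sum_{i\le l}\xi_i,\qquad Z_l:=\frac1\beta\Big(\max_{l\le i\le l_0}s_i-s_l\Big)\quad(l\le l_0),$$

and put $Z_l:=0$ for $l>l_0$. Then $Z_{l_0}=0$ and $Z_{l-1}=\max\{0,Z_l+\xi_l\}$ for $l\le l_0$.

An active layer $l$ is a *record* if $Z_l=0$ and $\xi_l=-15$. In that case $B_l$ is a *record block*. Let $X$ be the number of records, and put $\mu:=\mathbb EX$.

**Lemma 5.2.** *Conditionally on any $l_0$, we have $\mu=\Theta(b)$, $\Pr(X\ge\mu/2)\ge c_1$ for a constant $c_1>0$, and*

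$$\sum_{l\text{ active}}\mathbb E\frac1{1+Z_l}=O(b\log b).$$

*The constants do not depend on $C_1$ or $C_2$.*

**Proof.** Let $S_j$ be the sum of the first $j$ terms of $\xi_{l_0},\xi_{l_0-1},\dots$. Put $A_j:=-\min_{0\le i\le j}S_i$ and $Y_j:=S_j+A_j=Z_{l_0-j}$.

Each record increases $A$ by 15, so Doob's inequality gives $\mathbb EX^2\le\mathbb EA_n^2=O(n)$. Conversely, $A$ increases only at steps with $Y_j=0$, by at most 15 each time. Such a step is followed by a record with probability $1/16$. Hence

$$240\mu\ge\mathbb EA_{n-1}\ge\mathbb E\max\{0,-S_{n-1}\}=\Omega(\sqrt n),$$

where the last estimate follows from the second and fourth moments of $S_{n-1}$. The Paley–Zygmund inequality gives $c_1$.

Let $\Phi(y):=(1+y)\ln(1+y)-y$ for $y\ge0$, and $\Phi(y):=0$ otherwise. This function is convex and differentiable, with $\Phi''(y)=1/(1+y)$ for $y>0$. An increment has mean zero and is at least $1/2$ with probability $15/16$. Therefore

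$$\mathbb E[\Phi(Y_{j+1})-\Phi(Y_j)\mid Y_j]=\Omega(1/(1+Y_j)).$$

Sum over $j<n$, and use $\mathbb E\Phi(Y_n)\le\ln(1+2n)\,\mathbb EY_n$ and $\mathbb EY_n=\mathbb EA_n=O(\sqrt n)$. ∎

Fix $C_1\ge12$ so that $\mu b\ge4r$. Call an outcome *regular* if $|s_l|\le1$ for all $l\le H$, and $e_{l+1}<e_l$ for every active $l$. By Kolmogorov's inequality, irregularity has probability at most $17H\beta^2+n/K\le17/C_2^2+1/C_2$. Fix $C_2\ge16$ so that this is at most $c_1/2$. In a regular outcome all $B_l$ with $l\le H$ are live, and $s_l=f_l'(x_0)$.

**Lemma 5.3.** *In a regular outcome, choose portals from distinct windows of record blocks. With $c=1/200$, every point $z$ of their convex hull satisfies*

$$c\,(h_l+\alpha|z_1-p_1|)\le u(z)\le5w_l \tag{5.1}$$

*for some chosen portal $p$ of layer $l$, or*

$$z_1-x_0\ge w_{i+2}\quad\text{and}\quad c\beta(Z_i+1)(z_1-x_0)\le u(z)\le5w_i \tag{5.2}$$

*for some active layer $i$.*

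**Proof.** A single portal satisfies (5.1). Otherwise, join the portals from left to right. Larger layer indices come first, because at a record $l$ the block $B_{l+1}$ lies in the first sixteenth of $B_l$.

*The chain is convex.* Consider a link from a portal $p'$ of layer $l'$ to a portal $p$ of layer $l<l'$. Let $\sigma\ge5/6$ be the slope of $\varphi$ on the window of $p$. The mean slope of $\varphi$ between the relative positions of $p'$ and $p$ in $B_l$ is at least $-3$. It is at most $(2/3+\sigma)/2\le\sigma-1/12$.

The vertical offsets of the two portals from $f_l$ change the slope of the link by at most $7\beta/b^2<\beta/12$. So the link has smaller slope than the window of $p$. As $l$ is a record, the slope of the link is at least

$$s_{l-1}-4\beta=\max_{l\le i\le l_0}s_i+11\beta. \tag{5.3}$$

This exceeds the slope of the window of $p'$. Links within one layer are chords of a convex function. Thus at every portal the slope of its window lies between the incoming and outgoing slopes. The chain is convex and forms the lower boundary of the hull. Denote it by $g$.

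*Links within layer $l$.* Let their ends have abscissae $a<a'$, and let $\lambda$ be the window length. The breakpoint of $f_l$ nearest to $(a+a')/2$ has distance at least

$$\max\{\lambda/4,\ (a'-a-\lambda)/2\}\ge(a'-a)/6$$

from both ends. The slope of $f_l$ increases there by $\alpha/3$. Hence $g-f_l-h_l\ge\alpha(a'-a)/36$ at the midpoint. By concavity,

$$g(x)-f_l(x)\ge h_l+(\alpha/18)\min\{x-a,\,a'-x\}.$$

As $f\le f_l$, this gives the lower bound in (5.1).

*Links from layer $l'$ to layer $l$.* Let $F:=f_{l'}$ on $[p'_1,e_{l'}]$, and $F:=f_i$ on $[e_{i+1},e_i]$ for $l\le i<l'$. Then $F$ is continuous and $F\ge f$. Put $D:=g-F$, so that $D(p'_1)=h_{l'}$.

For $l<i\le l'$, the slope of $f_i$ on $B_i$ is at most $s_{i-1}+3\beta/2$. By (5.3), $D$ increases at rate at least $\beta(Z_{i-1}+9)$ on the corresponding interval. On $[p_1',e_{l'}]$ this gives the lower bound in (5.1).

For $l\le i<l'$, the interval ending at $e_{i+1}$ has length at least $(e_{i+1}-x_0)/4$, and at least $w_{i+2}$. This follows from regularity when $i+1<l'$, and from the position of the windows when $i+1=l'$. Thus

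$$D(e_{i+1})\ge\beta(Z_i+9)(e_{i+1}-x_0)/4. \tag{5.4}$$

Since $Z_{i-1}+9\ge(Z_i+1)/2$, the lower bounds in (5.2) hold on $[e_{i+1},e_i]$ for $l<i<l'$.

On the last interval $[e_{l+1},p_1]$, the function $D$ is concave and nonnegative. This interval contains the first $b$ facets of $B_l$. The mean slopes of $f_l$ on the two halves of their union differ by $\beta/6$. At the midpoint $\bar x$ of that union we therefore have $D(\bar x)\ge5\beta w_l/384$.

Concavity, (5.4) and $Z_l=0$ now give the lower bounds in (5.2), with $i=l$, on $[e_{l+1},\bar x]$. Concavity and $D(p_1)=h_l$ give the lower bound in (5.1) on $[\bar x,p_1]$.

*Upper bounds.* In each case let $j$ be the layer named in (5.1) or (5.2). Both $z$ and the leftmost portal have abscissae in $B_j$, and that portal has height at most $w_j$. The hull lies below the line of slope 2 through it. As $f$ is 2-Lipschitz, $u(z)\le5w_j$. ∎

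### 5.4. The Lower Bound

**Proof of Theorem 5.1.** It remains to bound the length $\Lambda$ of an arbitrary tour from below. We may assume $\gamma>0$.

*Marks.* For each power of two $t$, consider the tour points with height in $(t/2,t]$. Choose a maximal set of them whose abscissae differ pairwise by more than $t$. These are the *marks of size $t$*. Every tour point in this height range is within horizontal distance $t$ of such a mark.

The disks of radius $t/12$ around these marks are disjoint, and all their points have heights in $(t/4,5t/4)$. The tour leaves each disk, because it visits $(0,0)$. A point lies in disks of at most three sizes. Hence the sizes of all marks sum to $O(\Lambda)$.

*Blocked portals.* Call a portal *blocked* if some tour point satisfies (5.1) for it. A mark of size $t$ can account for this only if $ch_l\le t\le10w_l$, which allows $O(1)$ layers $l$. The portal must also be within horizontal distance $O(t/\alpha)$ of the mark. Portals of layer $l$ are $\Omega(h_l/\alpha)$ apart, so there are $O(t/h_l)$ such portals. Therefore

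$$\sum_{\text{blocked portals}}h_l=O(\Lambda).$$

A fixed layer is a record with probability at most $2\mu/H$, independently of which of its blocks contains $x_0$. Let $B^*$ be the number of blocked portals in record blocks. Then

$$\mathbb EB^*\le\frac{2\mu}H\sum_{\text{blocked portals}}w_l=O(\Lambda\mu bN/k).$$

By Markov's inequality,

$$\Pr(B^*\ge\gamma\mu bN/4)=O(\Lambda/(k\gamma)). \tag{5.5}$$

*Tour points satisfying* (5.2). A mark of size $t$ can account for such a point only if $c\beta w_{i+2}\le t\le10w_i$. Again this allows $O(1)$ layers $i$.

Fix the mark and $i$. Condition on $l_0$ and on $x_0\bmod w_{i+3}$. These determine $Z_{i+2}$, and leave $x_0$ uniform on a progression of step $w_{i+3}$. Since $Z_{i+2}+1\le31(Z_i+1)$, condition (5.2) requires

$$w_{i+2}\le z_1-x_0\le\Delta:=\frac{31t}{c\beta(Z_{i+2}+1)}.$$

So $\Delta\ge w_{i+2}$, and $x_0$ is within $\Delta+t$ of the abscissa of the mark. The conditional probability is $O(\Delta+t)$.

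Now average, using that $i$ must be active, and sum over the marks. By Lemma 5.2, the probability that some tour point satisfies (5.2) is

$$O\Big(\frac{\Lambda b\log b}{\beta H}+\frac{\Lambda n}H\Big)=O\Big(\frac{\Lambda\log r}k\Big). \tag{5.6}$$

*A missed region.* Suppose $\Lambda$ is at most a sufficiently small constant times $k\gamma/\log r$. Then (5.5) and (5.6) sum to less than $c_1/2$. Hence some regular outcome has $X\ge\mu/2$, has $B^*<\gamma\mu bN/4$, and has no tour point satisfying (5.2).

Its record blocks contain $Xb\ge2r$ windows, and $B^*<\gamma N\cdot Xb/2$. So fewer than $\gamma N$ labels are blocked in at least half of these windows. These labels are not a cover, and some edge avoids them.

Each vertex of that edge has an unblocked portal in more than $r$ of the windows. Choose such portals greedily in distinct windows. Their convex hull is a region, and by Lemma 5.3 it contains no tour point. This is a contradiction. ∎

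**Proof of Theorem 2.2.** Let $n$ again denote the size of the satisfiability instance. Lemma 5.1 and Theorem 5.1 give $\mathrm{OPT}\le5$ for satisfiable inputs, and $\mathrm{OPT}=\Omega(k/(q\log r))$ otherwise.

(i) Use (P1) with a large fixed prime $k$ and $\delta=1/(3k^2)$. Then $r=O(k\log k)$, the reduction is polynomial, and the gap is $\Omega(k/\log k)$.

(ii) Use (P2) with a prime $k=\Theta((\log n)^{C})$, where $C>1/\varepsilon$. For large $n$ we have $2k^q\delta<1$. The size and time are $\exp(O(k^3\log^3n))$, and the gap is $\Omega(k/\log n)$. The supposed ratio is $O(k^{1-3\varepsilon}\log n)$, which is asymptotically smaller.

(iii) Use (P2) with a prime $k=\Theta(2^{\sqrt{\log n}})$. Now $q=O(\log k)$ and $\log n=O(\log^2k)$. The size and time are $\exp(O(k^3\log^5k))=2^{n^{o(1)}}$, and the gap is $\Omega(k/\log^2k)$. The supposed ratio is $O(k/\log^{7/3}k)$, which is again smaller. ∎

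**Proof of Corollary 2.1.** For the upper bound, apply Theorem 2.1 to the hulls of the clusters. Detours to one node per cluster add at most $2v^*$, and shortcutting gives a feasible cycle.

For hardness, note that the regions of Section 5.2 lie in $[0,1]\times[-2,2]$ and have $\mathrm{OPT}\ge2$. Replace each by a $1/(8m)$-dense subset of polynomial size. Move each node by at most $1/(8m)$ so that all nodes are distinct. The optimum changes by at most 1, and every point of a hull is within $3/(8m)$ of its cluster. The instance is therefore convexly clustered, and the gaps are preserved up to a constant factor. ∎

## REFERENCES

ALON, N., AND Y. AZAR. 1993. On-Line Steiner Trees in the Euclidean Plane. *Discrete Comput. Geom.* **10**, 113–121.

ANTONIADIS, A., S. KISFALUDI-BAK, B. LAEKHANUKIT, AND D. VAZ. 2020. On the Approximability of the Traveling Salesman Problem with Line Neighborhoods. arXiv:2008.12075.

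ARKIN, E. M., AND R. HASSIN. 1994. Approximation Algorithms for the Geometric Covering Salesman Problem. *Discrete Appl. Math.* **55**, 197–218.

ARORA, S., C. LUND, R. MOTWANI, M. SUDAN, AND M. SZEGEDY. 1998. Proof Verification and the Hardness of Approximation Problems. *J. ACM* **45**, 501–555.

BELGI, A., AND Z. NUTOV. 2026. Group Steiner Tree and Directed Submodular Orienteering. arXiv:2612.31745.

DAVID, G., AND S. SEMMES. 1991. Singular Integrals and Rectifiable Sets in $\mathbb R^n$. *Astérisque* **193**.

DINUR, I., V. GURUSWAMI, S. KHOT, AND O. REGEV. 2005. A New Multilayered PCP and the Hardness of Hypergraph Vertex Cover. *SIAM J. Comput.* **34**, 1129–1146.

DINUR, I., P. HARSHA, AND G. KINDLER. 2015. Polynomially Low Error PCPs with polyloglog $n$ Queries via Modular Composition. *Proc. 47th STOC*; arXiv:1505.06362.

DUMITRESCU, A., AND J. S. B. MITCHELL. 2003. Approximation Algorithms for TSP with Neighborhoods in the Plane. *J. Algorithms* **48**, 135–159.

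DUMITRESCU, A., AND C. D. TÓTH. 2015. Constant-Factor Approximation for TSP with Disks. arXiv:1506.07903, revised version.

ELBASSIONI, K., A. V. FISHKIN, AND R. SITTERS. 2009. Approximation Algorithms for the Euclidean Traveling Salesman Problem with Discrete and Continuous Neighborhoods. *Int. J. Comput. Geom. Appl.* **19**, 173–193.

FEIGE, U. 1998. A Threshold of $\ln n$ for Approximating Set Cover. *J. ACM* **45**, 634–652.

FISCHETTI, M., J. J. SALAZAR GONZÁLEZ, AND P. TOTH. 1997. A Branch-and-Cut Algorithm for the Symmetric Generalized Traveling Salesman Problem. *Opns. Res.* **45**, 378–394.

JONES, P. W. 1990. Rectifiable Sets and the Traveling Salesman Problem. *Invent. Math.* **102**, 1–15.

LEVCOPOULOS, C. 1987. Heuristics for Minimum Decompositions of Polygons. Ph.D. Dissertation, Linköping University.

MATA, C. S., AND J. S. B. MITCHELL. 1995. Approximation Algorithms for Geometric Tour and Network Design Problems. *Proc. 11th SoCG*, 360–369.

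MITCHELL, J. S. B. 2010. A Constant-Factor Approximation Algorithm for TSP with Pairwise-Disjoint Connected Neighborhoods in the Plane. *Proc. 26th SoCG*, 183–191.

RAZ, R. 1998. A Parallel Repetition Theorem. *SIAM J. Comput.* **27**, 763–803.

SAFRA, S., AND O. SCHWARTZ. 2006. On the Complexity of Approximating TSP with Neighborhoods and Related Problems. *Comput. Complexity* **14**, 281–307.
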